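# Inertial extragradient algorithms for equilibrium problems: inertia below 1/3 on every finite-dimensional Hadamard manifold, and below 1 for smooth problems in negative curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rehman, Kumam, Cho and Yordsorn proved that an explicit extragradient algorithm with inertia $\alpha<\sqrt5-2$ converges weakly for solvable pseudomonotone Lipschitz-type equilibrium problems in Hilbert spaces. We extend this theorem to curved spaces, with no summability condition on the inertial terms and no bound on the feasible set. Their iteration converges weakly on Hadamard manifolds of any dimension with curvature in $[-k^2a^2,-a^2]$, under an explicit parameter condition that improves theirs when $a=0$. For continuous bifunctions, a modified algorithm converges on every finite-dimensional Hadamard manifold for every $\alpha<1/3$. It uses no curvature bound, line search or restart, and its step sizes stay away from zero. If the curvature is negative and the bifunction is smooth and convex near the feasible set in its second variable, the same algorithm converges for every $\alpha<1$, possibly with vanishing step sizes. In the Euclidean plane it can fail for each $\alpha\in(1/3,1)$.

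**MSC:** 65K15; 47H05; 47J25; 53C20

**Keywords:** Equilibrium problem; Extragradient method; Inertial method; Hadamard manifold; Lipschitz-type condition

## 1 Introduction

Given a closed convex set $C$ and a bifunction $f$, the equilibrium problem (*EP*) asks for $p\in C$ with $f(p,y)\ge0$ for all $y\in C$. Convex minimization, variational inequalities and Nash equilibria are special cases [2]. Korpelevich's extragradient method [3] was carried over to this problem in [4, 5]. Hieu, Quy and Vy [6] gave it an explicit step size rule that needs no Lipschitz-type constants.

Inertial methods start each iteration from $w_n=x_n+\alpha_n(x_n-x_{n-1})$. For the proximal point method, Alvarez and Attouch [7] proved two kinds of convergence theorem. The first assumes that $\sum\alpha_n\|x_n-x_{n-1}\|^2<\infty$, which is a condition on the computed sequence. The second assumes only that $\alpha_n$ is nondecreasing and bounded by some $\alpha<1/3$.

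Rehman, Kumam, Cho and Yordsorn [1, Theorem 4.1] obtained a theorem of the second kind for pseudomonotone *EP*. They combined inertia with the rule of [6] and the half-space step of [8], and proved weak convergence in Hilbert spaces when
$$0\le\alpha_n\le\alpha<\sqrt5-2,\qquad 0<\mu<\frac{1-4\alpha-\alpha^2}{(1-\alpha)^2},\tag{1}$$
where $\mu$ is the step size parameter. Other inertial conditions and correction terms have since been studied in Hilbert spaces [9–11].

On Hadamard manifolds, extragradient methods without inertia are treated in [12, 13], and inertial methods in [14–16]. The recent theorem of Després and Pischke [16], for strongly quasiconvex problems, assumes $\sum\alpha_nd^2(x_n,x_{n-1})<\infty$. We know of no published theorem of the second kind for general pseudomonotone *EP* on a curved space.

The obstacle is that the proof in [1] rests on the identity
$$\|w_n-p\|^2=(1+\alpha_n)\|x_n-p\|^2-\alpha_n\|x_{n-1}-p\|^2+\alpha_n(1+\alpha_n)\|x_n-x_{n-1}\|^2.$$
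The proof needs "$\le$", whereas nonpositive curvature gives "$\ge$", in general strictly. (For this reason we cannot use [16, Lemma 2.2].) The usual comparison estimate [17] restores "$\le$" only with a factor that grows with the curvature and with the distance to the unknown solution.

This paper proves three theorems for solvable problems that satisfy Assumption 2.1.

1. The iteration of [1] converges weakly on manifolds of pinched curvature, in finite or infinite dimension, for an explicit range of $(\alpha,\mu)$ (Theorem 3.1). The flat case contains [1, Theorem 4.1] with a larger range than (1).
2. For continuous $f$, a modified algorithm converges on every finite-dimensional Hadamard manifold, for all $\alpha<1/3$ and all $\mu\in(0,1)$ (Theorem 4.1).
3. If in addition the curvature is negative and the smoothness condition (A5) holds, the modified algorithm converges for all $\alpha<1$ (Theorem 4.2). The Euclidean analogue is false.

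Several ingredients have precedents. The energy argument descends from [7], and estimates involving the hyperbolic cosine of the distance are used for subgradient methods, for instance in [18]. Our cap on the step size is of AdaGrad type, as in [19], and the passage from a truncated problem to the full one follows [2]. The rigidity of convex functions in negative curvature goes back to Bishop and O'Neill [20]; Lemma 4.3 is a quantitative statement of this kind.

Section 2 collects the tools. Section 3 treats the iteration of [1], and Section 4 the modified algorithm. Section 5 analyses two test problems that show the role of the value $1/3$.

## 2 Preliminaries

Let $M$ be a Hadamard manifold, that is, a complete simply connected Riemannian manifold with sectional curvature $\sec\le0$. It may be modelled on an infinite-dimensional Hilbert space. Each $\exp_x$ is a diffeomorphism, its inverse $\log_x$ is 1-Lipschitz, and $(M,d)$ is a Hadamard space [21, Chaps. IX, XI]. In particular,
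$$2\langle\log_xy,\log_xz\rangle\ge d^2(x,y)+d^2(x,z)-d^2(y,z).\tag{2}$$
The function $\frac12d^2(\cdot,p)$ is smooth, its gradient at $x$ is $-\log_xp$, and its Hessian is at least the metric.

Convexity always means geodesic convexity. We write $[t]_+=\max\{t,0\}$ and denote the solution set by $EP(f,C)$.

**Definition 2.1** ([22, Chap. 3]) A bounded sequence *converges weakly* to $x$, written $x_n\rightharpoonup x$, if for every subsequence $x$ is the unique minimizer of $\limsup_jd(x_{n_j},\cdot)$.

This is the usual weak convergence in a Hilbert space, and it is metric convergence when $\dim M<\infty$. Every bounded sequence has a weakly convergent subsequence, and closed convex sets contain the weak limits of their sequences [22, Chap. 3].

**Lemma 2.1** *Let $T\ne\emptyset$ be closed and convex, let $g:T\to\mathbb R$ be convex and lower semicontinuous, and let $w\in M$. Then $g+\frac12d^2(w,\cdot)$ has a unique minimizer $x$ on $T$, and*
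$$g(z)-g(x)\ge\langle\log_xw,\log_xz\rangle,\quad\forall z\in T.$$

*Proof* For existence and uniqueness see [22, Sect. 2.2]. Compare the values at $x$ and at $\exp_x(t\log_xz)$, use the convexity of $g$, divide by $t$ and let $t\downarrow0$. □

**Lemma 2.2** (Hessian comparison) *Suppose $-b^2\le\sec\le-a^2<0$ with $a,b>0$. If $\rho=d(x,p)>0$ and $v\perp\log_xp$ is a unit vector, then*
$$a\coth(a\rho)\le\operatorname{Hess}d(\cdot,p)(v,v)\le b\coth(b\rho).$$

*Proof* The classical argument works in any dimension. Let $\gamma$ be the unit-speed geodesic from $p$ to $x$. The Hessian is the minimum of the index form $\int_0^\rho(\|Y'\|^2-\sec(Y,\gamma')\|Y\|^2)$ over normal fields with $Y(0)=0$ and $Y(\rho)=v$. Over the same fields, the minimum of $\int_0^\rho(\|Y'\|^2+c^2\|Y\|^2)$ is $c\coth(c\rho)$. Take $c=a$ and $c=b$. □

**Lemma 2.3** *Let $0\le\alpha<1$ and $\frac{\alpha}{1-\alpha}\le\Gamma<\varrho\le1$. Suppose that nonnegative sequences $\psi_n,U_n,L_n,G_n$ satisfy, for large $n$,*

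(a) $\psi_{n+1}\le\psi_n+U_n-\varrho G_n$;

(b) $U_n\le[\alpha(\psi_n-\psi_{n-1})+\Gamma L_n]_+$;

(c) $L_{n+1}\le\alpha L_n+(1-\alpha)G_n$.

*Then $\sum G_n<\infty$, $\sum L_n<\infty$, and $\{\psi_n\}$ converges.*

*Proof* Inserting (a) and (c) into (b) gives
$$U_{n+1}\le\alpha U_n+\alpha\Gamma L_n+\bigl((1-\alpha)\Gamma-\alpha\varrho\bigr)G_n.$$
The positive part has been dropped because all coefficients are nonnegative. Put $V_n=(1-\alpha)\psi_n+U_n+\frac{\alpha\Gamma}{1-\alpha}L_n$. The last inequality, (a) and (c) yield
$$V_{n+1}\le V_n-(\varrho-\Gamma)G_n.$$
Hence $\sum G_n<\infty$, and (c) gives $\sum L_n<\infty$. The bound on $U_{n+1}$ then gives $\sum U_n<\infty$, so $\{\psi_n\}$ converges by (a). □

**Assumption 2.1** The sets $C\subset D\subset M$ are nonempty, closed and convex, and $f:M\times D\to\mathbb R$ satisfies the following.

(A1) For $x,y\in C$, we have $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$.

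(A2) There are $c_1,c_2>0$ such that, for $x\in M$, $y\in C$ and $z\in D$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1d^2(x,y)+c_2d^2(y,z).$$

(A3) $\limsup_nf(x_n,y)\le f(x,y)$ whenever $x_n,y\in C$ and $x_n\rightharpoonup x$.

(A4) For each $x\in M$, the function $f(x,\cdot)$ is convex and lower semicontinuous on $D$.

When $D=M$ is a Hilbert space, these are the properties used in the proofs of [1]. The choice $D=C$ is also allowed.

## 3 Inertial explicit iterative algorithm for pseudomonotone *EP* under pinched curvature

We first write Algorithm 2 of [1] in intrinsic form.

---

**Algorithm 1**

**Initialization:** Choose $x_{-1},x_0\in M$, $\lambda_0>0$, $\mu\in(0,1)$, $\alpha\in[0,1)$ and any sequence $\alpha_n\in[0,\alpha]$.

**Step 1:** Put $w_n=\exp_{x_n}(-\alpha_n\log_{x_n}x_{n-1})$ and
$$y_n=\arg\min\{\lambda_nf(w_n,y)+\tfrac12d^2(w_n,y):y\in C\}.$$

**Step 2:** Take a closed convex set $T_n$, with $C\subset T_n\subset D$, on which $y_n$ still minimizes the function of Step 1. Put
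$$x_{n+1}=\arg\min\{\lambda_nf(y_n,y)+\tfrac12d^2(w_n,y):y\in T_n\}.$$

**Step 3:** Let $\delta_n=f(w_n,x_{n+1})-f(w_n,y_n)-f(y_n,x_{n+1})$. If $\delta_n\le0$, put $\lambda_{n+1}=\lambda_n$. Otherwise put
$$\lambda_{n+1}=\min\Bigl\{\lambda_n,\frac{\mu\,(d^2(w_n,y_n)+d^2(y_n,x_{n+1}))}{2\delta_n}\Bigr\}.$$

---

*Remark 3.1* The choice $T_n=C$ is always admissible. If $D=M$ is a Hilbert space, so is the half-space $\{z:\langle w_n-\lambda_n\upsilon_n-y_n,z-y_n\rangle\le0\}$ of [1]. Here $\upsilon_n$ is the subgradient in the optimality condition for $y_n$.

Throughout we write
$$s_n=d(x_n,x_{n-1}),\quad r_n=d(w_n,x_{n+1}),\quad\xi_n=d(w_n,y_n),\quad\eta_n=d(y_n,x_{n+1}).$$
The triangle inequality gives $|s_{n+1}-r_n|\le\alpha s_n$. We also put
$$m(t)=\frac{(1-t)^2}{1+t^2},$$
which decreases from $1$ to $0$ on $[0,1]$.

**Lemma 3.1** *Let $\varrho\in(0,1)$ and suppose that*
$$2\lambda_n\delta_n\le m(\varrho)(\xi_n^2+\eta_n^2).\tag{3}$$
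*Then $\eta_n\le\xi_n$, $\varrho(\xi_n+\eta_n)\le r_n$, and*
$$\langle\log_{x_{n+1}}w_n,\log_{x_{n+1}}z\rangle\le\lambda_nf(y_n,z)+\tfrac{1-\varrho}{2}r_n^2,\quad\forall z\in C.\tag{4}$$

*Proof* Lemma 2.1 for $y_n$ on $T_n$, together with (2), gives
$$2\lambda_n\bigl(f(w_n,x_{n+1})-f(w_n,y_n)\bigr)\ge\xi_n^2+\eta_n^2-r_n^2.$$
By (3), it follows that $-2\lambda_nf(y_n,x_{n+1})\le r_n^2-(1-m(\varrho))(\xi_n^2+\eta_n^2)$. Lemma 2.1 for $x_{n+1}$ now yields
$$2\langle\log_{x_{n+1}}w_n,\log_{x_{n+1}}z\rangle\le2\lambda_nf(y_n,z)+r_n^2-\frac{2\varrho}{1+\varrho^2}(\xi_n^2+\eta_n^2).\tag{5}$$
For $z=y_n$, the left side is at least $r_n^2+\eta_n^2-\xi_n^2$ by (2). Hence $(1+\varrho)\eta_n\le(1-\varrho)\xi_n$, and so
$$\varrho(\xi_n+\eta_n)\le\xi_n-\eta_n\le r_n.$$
Consequently
$$2(\xi_n^2+\eta_n^2)=(\xi_n+\eta_n)^2+(\xi_n-\eta_n)^2\ge(1+\varrho^2)(\xi_n+\eta_n)^2\ge(1+\varrho^2)r_n^2.$$
Substituting this in (5) proves (4). □

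*Remark 3.2* By (A2), $\lambda_n\ge\min\{\lambda_0,\mu/(2\max\{c_1,c_2\})\}$. Since $\lambda_n$ is nonincreasing, $\lambda_n/\lambda_{n+1}\to1$. Also $2\lambda_{n+1}\delta_n\le\mu(\xi_n^2+\eta_n^2)$. Thus (3) holds for large $n$ whenever $\mu<m(\varrho)$.

**Lemma 3.2** *Suppose that $EP(f,C)\ne\emptyset$, $\inf\lambda_n>0$, $s_n\to0$, and (3) holds for some $\varrho$ and all large $n$. If $d(x_n,p)$ converges for every $p\in EP(f,C)$, then $\{x_n\}$, $\{w_n\}$ and $\{y_n\}$ converge weakly to the same solution.*

*Proof* The sequences are bounded, and $r_n,\xi_n,\eta_n\to0$ by Lemma 3.1. Hence (4) gives $\liminf_nf(y_n,z)\ge0$ for all $z\in C$. By (A3), every weak cluster point of $\{y_n\}$ is a solution.

If $p\neq q$ were two such points, Definition 2.1 would give both $\lim d(y_n,p)<\lim d(y_n,q)$ and the reverse inequality. So there is only one, and $\{y_n\}$ converges weakly to it. The other two sequences are at vanishing distance from $\{y_n\}$. □

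For the rest of this section, assume
$$-k^2a^2\le\sec\le-a^2,\qquad a\ge0,\quad k\ge1.\tag{6}$$
If $a=0$, then $M$ is a Hilbert space and we take $k=1$. Define
$$\ell(t)=\begin{cases}t^2/2,&a=0,\\ a^{-2}\log\cosh(at),&a>0,\end{cases}\qquad
\Gamma=\begin{cases}\dfrac{\alpha(1+\alpha)}{(1-\alpha)^2},&a=0,\\[2mm] \max\Bigl\{\dfrac{k\alpha(1+\alpha)}{(1-\alpha)^2},\dfrac{2\alpha}{1-\alpha}\Bigr\},&a>0.\end{cases}$$
The function $\ell'$ is odd and increasing, it is concave on $[0,\infty)$, and $\ell''=1-a^2\ell'^2$. Fix $p\in M$. In place of the squared distance we use the smooth function $\psi=\ell(d(\cdot,p))$.

**Lemma 3.3** *Let $\gamma$ be a unit-speed geodesic and $u=\psi\circ\gamma$. Then $u'=\ell'(\sigma)$ for a smooth function $\sigma$ with $1\le\sigma'\le k$.*

*Proof* The case $a=0$ is clear. Let $a>0$ and $\rho=d(\gamma,p)$. Since $|u'|<1/a$, the function $\sigma$ is well defined. Where $\rho>0$,
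$$u''=\ell''(\rho)\rho'^2+\ell'(\rho)\rho''.$$
By Lemma 2.2 and $\tanh(a\rho)\le\tanh(ka\rho)$, the last term lies between $1-\rho'^2$ and $k(1-\rho'^2)$. Moreover,
$$\ell''(\rho)\rho'^2+1-\rho'^2=1-a^2u'^2=\ell''(\sigma).$$
Hence $\ell''(\sigma)\le u''\le k\ell''(\sigma)$, and by continuity this also holds where $\rho=0$. Finally, $u''=\ell''(\sigma)\sigma'$. □

**Lemma 3.4** *Let $x,x',w\in M$ and $\varrho\in(0,1)$.*

(i) *If $r=d(x,w)$ and $\langle\log_xw,\log_xp\rangle\le\frac{1-\varrho}2r^2$, then $\psi(x)\le\psi(w)-\varrho\ell(r)$.*

(ii) *If $s=d(x,x')$ and $w=\exp_x(-\beta\log_xx')$ with $0\le\beta\le\alpha$, then*
$$\psi(w)-\psi(x)\le\bigl[\alpha(\psi(x)-\psi(x'))+\Gamma\ell((1-\alpha)s)\bigr]_+.$$

*Proof* (i) Assume $r>0$, and let $\gamma$ run from $x$ to $w$. Put $\theta=(1-\varrho)/2$ and $\rho=d(x,p)$. Suppose first that $\rho>0$ and that the angle $\omega$ at $x$ between $w$ and $p$ is acute. Then concavity and the hypothesis give
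$$-u'(0)=\ell'(\rho)\cos\omega\le\ell'(\rho\cos\omega)\le\ell'(\theta r).$$
Otherwise $u'(0)\ge0$. In both cases $\sigma(0)\ge-\theta r$, so $\sigma(t)\ge t-\theta r$ for $t\geq0$. Therefore
$$u(r)-u(0)\ge\int_{\theta r}^{(1-\theta)r}\ell'(t)\,dt\ge(1-2\theta)\int_0^r\ell'(t)\,dt=\varrho\ell(r).$$
The second inequality holds because the mean of a concave function over an interval centred at $r/2$ does not increase when the interval grows.

(ii) Assume $s>0$, and let $\gamma(-s)=x'$ and $\gamma(0)=x$. Since $u$ is convex, $u(\beta s)-u(0)\le[u(\alpha s)-u(0)]_+$. For $t_1\ge t_2$ we have $\ell'(t_1)-\ell'(t_2)\le2\ell'((t_1-t_2)/2)$, because $\ell''$ is even and nonincreasing on $[0,\infty)$. Using $\sigma'\le k$, we obtain
$$\begin{aligned}u(\alpha s)-u(0)-\alpha\bigl(u(0)-u(-s)\bigr)&=\alpha\int_0^s\bigl(u'(\alpha t)-u'(-t)\bigr)\,dt\\&\le2\alpha\int_0^s\ell'\bigl(\kappa(1-\alpha)t\bigr)\,dt,\end{aligned}$$
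where $\kappa=\frac{k(1+\alpha)}{2(1-\alpha)}$. For $t\ge0$ we have $\ell'(\kappa t)\le\max\{1,\kappa\}\ell'(t)$, and $\ell'(\kappa t)=\kappa\ell'(t)$ if $a=0$. So the last expression is at most $\Gamma\ell((1-\alpha)s)$. □

We can now prove the first convergence theorem.

**Theorem 3.1** *Suppose that (6) and Assumption 2.1 hold and that $EP(f,C)\ne\emptyset$. Let*
$$0\le\alpha_n\le\alpha<\frac2{k+2+\sqrt{k^2+8k}},\qquad0<\mu<\frac{(1-\Gamma)^2}{1+\Gamma^2}.\tag{7}$$
*Then the sequences $\{x_n\}$, $\{w_n\}$ and $\{y_n\}$ of Algorithm 1 converge weakly to the same point of $EP(f,C)$, and $\sum s_n^2<\infty$.*

*Proof* The bound on $\alpha$ is equivalent to $\Gamma<1$. Also $\Gamma\ge\alpha/(1-\alpha)$. Choose $\varrho\in(\Gamma,1)$ with $\mu<m(\varrho)$. By Remark 3.2, (4) holds for large $n$.

Fix $p\in EP(f,C)$, so that $f(y_n,p)\le0$ by (A1). Put
$$\psi_n=\psi(x_n),\quad U_n=[\psi(w_n)-\psi(x_n)]_+,\quad L_n=\ell((1-\alpha)s_n),\quad G_n=\ell(r_n).$$
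Condition (a) of Lemma 2.3 follows from (4) with $z=p$ and Lemma 3.4(i). Condition (b) is Lemma 3.4(ii). Condition (c) follows from
$$(1-\alpha)s_{n+1}\le\alpha\,(1-\alpha)s_n+(1-\alpha)r_n,$$
since $\ell$ is convex and increasing on $[0,\infty)$.

Thus $d(x_n,p)$ converges and $\sum L_n<\infty$. As $\ell(t)\sim t^2/2$ at $0$, we get $\sum s_n^2<\infty$. Lemma 3.2 completes the proof. □

*Remark 3.3* For $a=0$, the bound on $\mu$ in (1) is $1-2\Gamma$, while the bound in (7) is $1-2\Gamma/(1+\Gamma^2)$. Hence Theorem 3.1 contains [1, Theorem 4.1]. It also avoids the monotonicity of $\alpha_n$ that is used in [1, Eq. (34)].

The bound on $\alpha$ is $1/3$ for $k=1$, which covers Hilbert spaces and real hyperbolic spaces. It is $\sqrt5-2$ for $k=2$, which covers complex hyperbolic spaces.

## 4 Modified inertial explicit iterative algorithm for pseudomonotone *EP* without curvature bounds

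We now drop (6). Throughout this section, **$M$ is finite-dimensional, Assumption 2.1 holds with $D=C$, and $f$ is continuous on $C\times C$.**

The inertial step is unchanged. We cap the step size, and we confine the subproblems to
$$C(R)=\{z\in C:d(z,x_0)\le R\}.$$
The radius grows only when $C(R/2)$ is certified to contain no solution.

---

**Algorithm 2**

**Initialization:** Choose $x_{-1},x_0\in C$, $\lambda_0,R_0>0$, $\mu\in(0,1)$, $\alpha\in[0,1)$ and any sequence $\alpha_n\in[0,\alpha]$.

**Step 1:** Compute $w_n,y_n,x_{n+1}$ as in Algorithm 1, with both $C$ and $T_n$ replaced by $C(R_n)$.

**Step 2:** Let $\lambda'_{n+1}$ be the value given by Step 3 of Algorithm 1, and put
$$\lambda_{n+1}=\min\Bigl\{\lambda'_{n+1},\ \lambda_0\Bigl(1+\sum_{j=1}^{n+1}s_j^2\Bigr)^{-1/2}\Bigr\}.$$

**Step 3:** If $n$ is a power of $2$ and $\min\{f(y_n,z):z\in C(R_n/2)\}>0$, put $R_{n+1}=2R_n$. Otherwise put $R_{n+1}=R_n$.

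---

Step 3 adds only $O(\log n)$ convex programs to the first $n$ iterations.

**Lemma 4.1**

(i) *If $EP(f,C)\ne\emptyset$, then $R_n$ is eventually constant.*

(ii) *$EP(f,C(R))\ne\emptyset$ for every $R>0$.*

(iii) *If $R_n=R$ for large $n$ and $y_n\to x^*\in EP(f,C(R))$, then $x^*\in EP(f,C)$.*

*Proof* (i) A solution $p$ satisfies $f(y_n,p)\le0$. So the radius can be doubled only while $R_n<2d(x_0,p)$.

(ii) The compact convex set $K=C(R)$ is a retract of a closed geodesic ball, which is homeomorphic to a Euclidean ball. The map
$$x\mapsto\arg\min\{f(x,y)+\tfrac12d^2(x,y):y\in K\}$$
is continuous on $K$, because $f$ is continuous and the minimizer is unique. By Brouwer's theorem it has a fixed point, which is a solution by Lemma 2.1.

(iii) The test in Step 3 fails at all large powers of $2$. By compactness and continuity, $f(x^*,z)\le0$ for some $z\in C(R/2)$. Since $f(x^*,\cdot)\ge0$ on $C(R)$, the point $z$ is a local minimizer of $f(x^*,\cdot)$ on $C$, with value $0$. By convexity it is a global minimizer. □

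**Lemma 4.2** *Suppose $R_n=R$ for large $n$, and put $K=C(R)$. Then $s_n,r_n,\xi_n,\eta_n\to0$, and one of the following holds.*

(I) *$\sum s_n^2<\infty$, $\inf\lambda_n>0$, and $\{x_n\}$ converges to a point of $EP(f,K)$.*

(II) *$\sum s_n^2=\infty$, $\lambda_n\to0$, and for every $\varrho\in(0,1)$ inequality (3) holds for large $n$.*

*Moreover, let $p\in EP(f,K)$, $\varphi=\frac12d^2(\cdot,p)$ and $U_n=[\varphi(w_n)-\varphi(x_n)]_+$. There is $b>0$ such that, for large $n$,*
$$s_{n+1}^2\le\alpha^2s_n^2+2\lambda_nf(y_n,x_n),\tag{8}$$
$$U_{n+1}\le\alpha U_n+bs_{n+1}^2.\tag{9}$$

*Proof* If $\sum s_n^2<\infty$, the cap in Step 2 stays away from zero. As in Remark 3.2, $\inf\lambda_n>0$ and (3) eventually holds for some $\varrho$. If $\sum s_n^2=\infty$, then $\lambda_n\to0$, and (A2) eventually gives (3) for each $\varrho$. In both cases Lemma 3.1 applies with $K$ in place of $C$.

Inequalities (2) and (4) with $z=x_n$ give (8). Since $f$ is bounded on $K\times K$, (8) shows that $s_n\to0$ also when $\lambda_n\to0$. Hence $r_n,\xi_n,\eta_n\to0$ in both cases.

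With $z=p$, the same two inequalities give
$$\varphi(x_{n+1})\le\varphi(w_n)\le\varphi(x_n)+U_n.\tag{10}$$
Let $b$ bound $\operatorname{Hess}\varphi$ on a ball containing all $x_n$ and $w_n$. Taylor's formula along the geodesic through $x_{n-1},x_n,w_n$ gives
$$U_n\le\alpha[\varphi(x_n)-\varphi(x_{n-1})]_++bs_n^2.$$
Together with (10), this proves (9).

If $\sum s_n^2<\infty$, then $\sum U_n<\infty$ by (9), so $\varphi(x_n)$ converges by (10). This holds for every $p\in EP(f,K)$, and Lemma 3.2 on $K$ gives (I). □

To exclude case (II), we measure the steps in the Riemannian metric $\operatorname{Hess}\varphi$. Curvature then affects the loss from the inertial step and the gain from the extragradient step in the same way.

**Theorem 4.1** *Under the standing assumptions of this section, let $\alpha<1/3$ and $\mu\in(0,1)$. If $EP(f,C)\ne\emptyset$, then the sequences $\{x_n\}$, $\{w_n\}$ and $\{y_n\}$ of Algorithm 2 converge to the same point of $EP(f,C)$, with $\sum s_n^2<\infty$ and $\inf\lambda_n>0$. If $EP(f,C)=\emptyset$, then $R_n\to\infty$.*

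*Proof* By Lemmas 4.1 and 4.2, it suffices to show that case (II) cannot occur when $R_n$ is eventually constant. Suppose it does, and take $K,p,\varphi,U_n$ as in Lemma 4.2.

Since $\alpha(1+\alpha)<(1-\alpha)^2$, we can fix $\tau>1$ such that
$$\beta:=\tau\alpha<1,\qquad\Gamma':=\frac{\tau\beta(1+\beta)}{(1-\beta)^2}<\tau^{-2}.$$
The Hessian of $\varphi$ is a smooth Riemannian metric that dominates the given one. Let $e$ be its distance function, so that $e\ge d$.

Let $\gamma$ be a sufficiently short unit-speed geodesic segment of the original metric that meets $K$, and let $u=\varphi\circ\gamma$. Then, for all parameters $t,t_1,t_2$,
$$\tau^{-1}u''(t)(t_1-t_2)^2\le e^2(\gamma(t_1),\gamma(t_2))\le\tau u''(t)(t_1-t_2)^2.\tag{11}$$
Indeed, $u''=\operatorname{Hess}\varphi(\gamma',\gamma')$. The compact set $K$ is covered by finitely many coordinate balls on whose doubles $\operatorname{Hess}\varphi$ is as close to a constant form as we wish. In these coordinates, short geodesics have uniformly almost constant velocity. This proves (11). Since $s_n,r_n\to0$, it applies to all segments below when $n$ is large.

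Put
$$e_n=e(x_n,x_{n-1}),\qquad L_n=\tfrac12(1-\beta)^2e_n^2,\qquad G_n=\tfrac12e^2(w_n,x_{n+1}).$$
We check the hypotheses of Lemma 2.3 for $\psi_n=\varphi(x_n)$, with $(\beta,\Gamma',\tau^{-2})$ in place of $(\alpha,\Gamma,\varrho)$. Clearly $\Gamma'\ge\beta/(1-\beta)$.

First let $\gamma$ run from $x_{n+1}$ to $w_n$. Inequality (4) with $z=p$ and $\varrho=1/\tau$ gives $r_nu'(0)\ge-\frac12(1-\tau^{-1})r_n^2$. Since $\min u''\ge1$,
$$\varphi(w_n)-\varphi(x_{n+1})\ge\tfrac12\bigl(\min u''-1+\tau^{-1}\bigr)r_n^2\ge\tfrac1{2\tau}(\min u'')r_n^2\ge\tau^{-2}G_n.$$
This gives (a).

Next let $\gamma$ be defined on $[-s_n,\beta s_n]$, with $\gamma(-s_n)=x_{n-1}$ and $\gamma(0)=x_n$. By Taylor's formula and (11),
$$u(\beta s_n)-u(0)-\beta\bigl(u(0)-u(-s_n)\bigr)\le\tfrac12\beta(1+\beta)s_n^2\max u''\le\Gamma'L_n.$$
Since $u$ is convex and $\alpha_n\le\beta$, this gives (b).

Finally, two applications of (11) on the same geodesic give $e(w_n,x_n)\le\beta e_n$. Hence $e_{n+1}\le\beta e_n+e(w_n,x_{n+1})$, and convexity of the square gives (c).

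Lemma 2.3 now yields $\sum s_n^2\le\sum e_n^2<\infty$, contrary to (II). □

We turn to inertia beyond $1/3$, for which we need one more hypothesis.

(A5) There is an open convex set $\Omega\supset C$ such that, for each $x\in C$, the function $f(x,\cdot)$ extends to a convex $C^2$ function $g_x$ on $\Omega$. Moreover, $\nabla g_x(z)$ and $\operatorname{Hess}g_x(z)$ are bounded for $(x,z)$ in compact subsets of $C\times\Omega$.

The next lemma is where negative curvature helps. In a Euclidean space of dimension at least two it fails for linear functions.

**Lemma 4.3** *Suppose $\sec<0$. Let $K$ be compact and convex, let $0<h_0\le\varepsilon$ and $\Lambda>0$, and let $K'$ be the closed $h_0$-neighbourhood of $K$. There is $c>0$ with the following property.*

*Let $g$ be $C^2$ near $K'$, with $\|\nabla g\|\le\Lambda$ and $0\le\operatorname{Hess}g\le\Lambda$ on $K'$. Let $y,p\in K$ satisfy $d(y,p)\ge\varepsilon$ and $g(p)\le g(y)$. Then their midpoint $z$ satisfies*
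$$g(z)\le g(y)-c\|\nabla g(y)\|^2.$$

*Proof* The set $K'$ is convex, and $g$ is convex on it. The constants $b_1,b_2,b_3$ below depend only on $M,K,h_0,\varepsilon,\Lambda$.

Normalize $g(y)=0$ and put $\Delta=-g(z)$. By convexity, $g\le0$ on the segment $[y,p]$. Each point of the segment has a mirror image in it with respect to $z$, so convexity also gives
$$-2\Delta\le g\le0\quad\text{on }[y,p].\tag{12}$$
Choose $a>0$ with $\sec\le-a^2$ on $K$, and put $\kappa=1/\cosh(a\varepsilon/3)<1$. Let $z_0=y,z_1,z_2,z_3=p$ divide the segment into three parts of length $l\ge\varepsilon/3$. Let $\nu_j$ be the norm of the component of $\nabla g(z_j)$ normal to the segment.

Let $(i,j,q)$ be one of $(0,1,2)$, $(3,2,1)$, $(2,1,0)$, so that $z_j$ is the midpoint of $z_i$ and $z_q$. We claim that
$$\nu_q\le\kappa\nu_j+b_2(\Delta/h+h),\qquad0<h\le h_0.\tag{13}$$
We may assume $\nu_q>0$. Let $E$ be the unit normal at $z_q$ with $\langle\nabla g(z_q),E\rangle=-\nu_q$. Let $\zeta(h)$ be the midpoint of $z_i$ and $\exp_{z_q}(hE)$.

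The vector $\zeta'(0)$ is the value at $z_j$ of the normal Jacobi field that vanishes at $z_i$ and equals $E$ at $z_q$. Rauch's comparison theorem gives
$$\|\zeta'(0)\|\le\frac{\sinh(al)}{\sinh(2al)}\le\frac\kappa2.$$
The midpoint map is smooth, so by compactness the first two derivatives of $\zeta$ are uniformly bounded. Taylor's formula and convexity give
$$g(z_j)-\tfrac12\kappa\nu_jh-b_1h^2\le g(\zeta(h))\le\tfrac12g(z_i)+\tfrac12\bigl(g(z_q)-\nu_qh+\tfrac12\Lambda h^2\bigr).$$
Together with (12), this proves (13).

The first two triples give $\nu_1\le b_2(\Delta/h+h)/(1-\kappa)$. The third then gives the same bound for $\nu_0$.

The derivative of $g$ at $y$ in the unit direction of $p$ is nonpositive. By (12) and Taylor's formula, its absolute value is at most $2\Delta/h+\Lambda h/2$. Therefore
$$\|\nabla g(y)\|\le b_3(\Delta/h+h),\qquad0<h\le h_0,$$
and we may assume $2b_3h_0\ge\Lambda$. If $\nabla g(y)\ne0$, the choice $h=\|\nabla g(y)\|/(2b_3)$ gives $\Delta\ge\|\nabla g(y)\|^2/(4b_3^2)$. If $\nabla g(y)=0$, the claim is just $\Delta\ge0$. □

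**Theorem 4.2** *In addition to the standing assumptions of this section, suppose that $\sec<0$ everywhere and that (A5) holds. Let $\alpha<1$ and $\mu\in(0,1)$. If $EP(f,C)\ne\emptyset$, then the sequences $\{x_n\}$, $\{w_n\}$ and $\{y_n\}$ of Algorithm 2 converge to the same point of $EP(f,C)$. If $EP(f,C)=\emptyset$, then $R_n\to\infty$.*

*Proof* Suppose that $R_n$ is eventually constant, and take $K,p,\varphi,U_n,b$ as in Lemma 4.2. By Lemmas 4.1 and 4.2, it suffices to show that $x_n\to p$ in case (II).

We use Lemma 3.1 with $\varrho=1/2$, which gives $\eta_n\le r_n\le s_n+s_{n+1}$ for large $n$. Put $F_n=\|\nabla g_{y_n}(y_n)\|$.

We first bound the step lengths in terms of $F_n$. Let $t_n=d(y_n,x_n)$, so that $t_n\le s_n+2s_{n+1}$. Let $\Lambda_0$ bound the Hessians in (A5) on $K\times K$. Then
$$2\lambda_nf(y_n,x_n)\le2\lambda_nF_nt_n+\Lambda_0\lambda_nt_n^2\le\lambda_n^{3/2}F_n^2+(\lambda_n^{1/2}+\Lambda_0\lambda_n)t_n^2.$$
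Fix $\theta\in(\alpha^2,1)$. Since $\lambda_n\to0$, inequality (8) gives, for large $n$,
$$s_{n+1}^2\le\theta s_n^2+2\lambda_n^{3/2}F_n^2.\tag{14}$$

Next let $z_n$ be the midpoint of $y_n$ and $p$, and let $z_n'$ be the midpoint of $x_{n+1}$ and $p$. Then $d(z_n,z_n')\le\eta_n/2$ and $\log_{x_{n+1}}p=2\log_{x_{n+1}}z_n'$. Since $\log_{x_{n+1}}$ is 1-Lipschitz, (4) with $z=z_n$ gives
$$\langle\log_{x_{n+1}}w_n,\log_{x_{n+1}}p\rangle\le2\lambda_nf(y_n,z_n)+\tfrac12r_n^2+r_n\eta_n.$$
By (2), it follows that
$$\varphi(x_{n+1})\le\varphi(x_n)+U_n+r_n^2+2\lambda_nf(y_n,z_n).\tag{15}$$

Put $b'=2+b/(1-\alpha)$, choose $N>0$ with $(N+b')\theta\le N-3$, and define
$$W_n=\varphi(x_n)+\frac{U_n}{1-\alpha}+Ns_n^2.$$
Fix $\varepsilon>0$. We have $f(y_n,p)\le0=f(y_n,y_n)$. Apply Lemma 4.3 to $g_{y_n}$, with $h_0$ so small that $K'\subset\Omega$ and with $\Lambda$ supplied by (A5). It gives $c>0$, independent of $n$, such that
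$$f(y_n,z_n)\le-cF_n^2\quad\text{whenever }d(y_n,p)\ge\varepsilon.$$
For all sufficiently large such $n$, inequalities (9), (14) and (15) give
$$\begin{aligned}W_{n+1}-W_n&\le(N+b')s_{n+1}^2-(N-2)s_n^2-2c\lambda_nF_n^2\\&\le-s_n^2+2\lambda_n\bigl((N+b')\lambda_n^{1/2}-c\bigr)F_n^2\\&\le-s_n^2.\end{aligned}$$

Since all step lengths tend to zero, $W_n-\varphi(y_n)\to0$ and $W_{n+1}-W_n\to0$. Thus, for large $n$,
$$W_n\ge\varepsilon^2\quad\Longrightarrow\quad W_{n+1}\le W_n-s_n^2.$$
As $\sum s_n^2=\infty$, we have $W_n<\varepsilon^2$ infinitely often. For large $n$ the sequence does not increase while it is at or above $\varepsilon^2$, and its increments tend to zero. Hence $\limsup W_n\le\varepsilon^2$. Since $\varepsilon$ is arbitrary, $x_n\to p$. □

## 5 Test problems

Both problems are analysed exactly. We fix $\alpha_n=\alpha\in(1/3,1)$ and any $\mu\in(0,1)$. We identify $\mathbb R^2$ with $\mathbb C$, and in this section $\langle\cdot,\cdot\rangle$ is the Euclidean inner product.

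### 5.1 A rotation in the Euclidean plane

Let $C=D$ be the closed unit disc and $f(x,y)=-\langle ix,y\rangle$. Then (A1)–(A5) hold, and $0$ is the only solution. Algorithm 1, and Algorithm 2 with $R_0\ge2$, both take the form
$$y_n=P_C(w_n+i\lambda_nw_n),\qquad x_{n+1}=P_C(w_n+i\lambda_ny_n),$$
where $P_C$ is the projection and the $\lambda_n$ are positive and nonincreasing.

Since $\alpha>1/3$, we can choose $\kappa$ with
$$(\alpha(1+\alpha))^{-1/2}<\kappa<(1-\alpha)^{-1}.$$
For small $\theta_0>0$, start from $x_0=1$, $x_{-1}=e^{-i\theta_0}$ and $\lambda_0=(1-\alpha)\theta_0/2$. We claim that, for all $n$,
$$|x_n|=1,\qquad x_{n-1}=e^{-i\theta_n}x_n\quad\text{with}\quad\kappa\lambda_n\le\theta_n\le\theta_0.$$

This holds for $n=0$. Assume it for $n$. Then $|w_n|^2=1+2\alpha(1+\alpha)(1-\cos\theta_n)$ and $|y_n|=1$. With $o(1)$ uniform as $\theta_0\to0$,
$$\begin{aligned}|w_n+i\lambda_ny_n|^2&=|w_n|^2+\lambda_n^2-\frac{2\lambda_n^2|w_n|}{\sqrt{1+\lambda_n^2}}\\&=1+(1+o(1))\alpha(1+\alpha)\theta_n^2-(1+o(1))\lambda_n^2>1.\end{aligned}$$
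So $|x_{n+1}|=1$. Taking arguments gives $\theta_{n+1}=(1+o(1))(\alpha\theta_n+\lambda_n)$. Since $\alpha\kappa+1>\kappa$ and $\alpha+(1-\alpha)/2<1$, we get $\kappa\lambda_{n+1}\le\theta_{n+1}\le\theta_0$.

The iterates therefore stay at distance $1$ from the solution. So $1/3$ cannot be replaced by a larger number in Theorem 4.1 or in the flat case of Theorem 3.1. Also, $\sec<0$ cannot be weakened to $\sec\le0$ in Theorem 4.2.

### 5.2 A damped rotation in the hyperbolic plane

Choose $N$ so large that $\vartheta=2\pi/N$ satisfies $\alpha(1+2\cos\vartheta)>1$. Let $C=D$ be the polygon with vertices $v_j=e^{ij\vartheta}$.

Let $M=\{a|z|<1\}$ carry the Beltrami–Klein metric of curvature $-a^2$. Its geodesics are straight lines, and it tends smoothly to the Euclidean metric on compact sets as $a\to0$. Put
$$f_0(x,y)=-\langle ix,y\rangle+\varepsilon(|y|^2-|x|^2),\qquad\omega_j=\exp_{v_j}(-\alpha\log_{v_j}v_{j-1}).$$

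For $a=\varepsilon=0$ we have $\omega_{-1}=(1+\alpha)e^{-i\vartheta}-\alpha e^{-2i\vartheta}$. Hence
$$\operatorname{Re}\omega_{-1}-1=(1-\cos\vartheta)\bigl(\alpha(1+2\cos\vartheta)-1\bigr)>0,\qquad\lambda:=-\operatorname{Im}\omega_{-1}>0.$$
The gradient of $\lambda f_0(v_0,\cdot)+\frac12d^2(\omega_{-1},\cdot)$ at $v_0$ is the negative real number $1-\operatorname{Re}\omega_{-1}$. So its derivatives along both edges leaving $v_0$ are positive.

With $\lambda$ fixed, these strict inequalities and $\omega_j\notin C$ persist for small $\varepsilon$ and $a$. Fix such an $\varepsilon>0$. Then take $a>0$ so small that $f_0(x,\cdot)$ is geodesically convex on $\Omega=\{|z|<2\}$ for all $x\in C$. This is possible because its Euclidean Hessian is $2\varepsilon I$. By convexity and rotational symmetry, $v_{j+1}$ minimizes $\lambda f_0(v_{j+1},\cdot)+\frac12d^2(\omega_j,\cdot)$ on $C$.

Let $\pi:M\to C$ be a Lipschitz map that fixes $C$ and sends each $\omega_j$ to $v_{j+1}$. To obtain one, extend the two coordinates as Lipschitz functions and compose with the Euclidean projection onto $C$. Put $f(x,y)=f_0(\pi x,y)$. Then $f$ is skew-symmetric on $C$, and for $y,z\in C$,
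$$f(x,z)-f(x,y)-f(y,z)=-\langle i(\pi x-y),z-y\rangle.$$
Thus (A1)–(A5) hold. Since $f(x,0)=-\varepsilon|x|^2$ on $C$, the only solution is $0$.

Started from $x_{-1}=v_{-1}$, $x_0=v_0$ and $\lambda_0=\lambda$, Algorithm 1 gives $y_n=x_{n+1}=v_{n+1}$ and $\delta_n=0$ for all $n$. So it cycles, and the bound $1/3$ in Theorem 3.1 is also sharp for hyperbolic planes. Algorithm 2 converges on this problem by Theorem 4.2.

## 6 Conclusion

The weak convergence theorem of [1] extends to Hadamard manifolds of pinched curvature, with a parameter range that does not depend on the starting points or on the size of $C$. For continuous bifunctions in finite dimension, a cap on the step size and a certified radius make every inertia below $1/3$ admissible on every Hadamard manifold. Under negative curvature and (A5), every inertia below $1$ is admissible, although we then claim no positive lower bound on the step sizes.

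We have not determined the best bound on $\alpha$ for Algorithm 1 when $k>1$, the behaviour at $\alpha=1/3$ in Theorem 4.1, or whether (A5) can be removed from Theorem 4.2.
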